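# When Can More Features Repair Bellman Incompleteness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette (2023) showed that off-policy evaluation with a realizable class does not need Bellman completeness. Its violation costs a factor $1/(1-\beta)$, where $\beta$ is the largest fraction of a Bellman error that the class fails to capture. We determine how far this factor can be lowered by enlarging the class.

Start from $d$ realizable features with coverage $\kappa$, and allow any additional features, chosen with full knowledge of the decision process. In the worst case there is a sharp threshold at dimension
$$\frac{d\ln\kappa}{2\ln(1/\gamma)},$$
where $\gamma$ is the discount factor. Up to the threshold, the factor can be arbitrarily large for all enlargements at once. Beyond it, adding Bellman errors greedily brings the factor down to the order of the horizon $1/(1-\gamma)$, with no assumption on density ratios. No further improvement is possible: there is an on-policy problem in which every realizable finite-dimensional linear class has $\beta$ exactly equal to $\gamma$. Both lower bounds extend to smooth non-linear models. For the Bellman optimality operator, no number of features suffices.

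## 1 Introduction

Temporal difference (TD) methods estimate a value function by projecting Bellman backups onto a function class. Their classical off-policy analyses require the class to contain these backups, a condition known as Bellman completeness (Antos et al., 2008; Munos and Szepesvári, 2008; Chen and Jiang, 2019). Realizability alone is not enough (Wang et al., 2020; Foster et al., 2022).

**From an assumption to a coefficient.** Zanette (2023) replaced completeness with a number $\beta\in[0,1]$, the incompleteness factor. His error bounds have no approximation term and are instead amplified by $1/(1-\beta)$. They are therefore only as good as the value of $\beta$ that a class can achieve.

The natural way to lower $\beta$ is to add features. As Zanette observes, this can backfire, since the new features have backups of their own. The observation does not say whether a sufficiently careful enlargement always succeeds, how large it must be, or how small it can make $\beta$.

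**Contribution.** We answer these questions for linear classes. Write $H=1/(1-\gamma)$ and $D_{\rm crit}=d\ln\kappa/(2\ln(1/\gamma))$. The best enlargement of dimension at most $D$ has the following worst-case behavior.

| Dimension | Factor $1/(1-\beta)$ |
|---|---|
| $d\le D\le D_{\rm crit}$ | unbounded |
| $D\ge d+(1+\epsilon)D_{\rm crit}$, as $\kappa\to\infty$ | between $H$ and $(1+1/\epsilon+o(1))H$ |
| $D\ge d+2dH\ln(4\kappa)$ | between $H$ and $2H$ |

Incompleteness thus has two sources. The part caused by distribution shift can be removed with a number of features that is logarithmic in the coverage. The part caused by non-invertible dynamics cannot in general be removed with any number of features.

Related work is reviewed in Sections 4.5 and 4.6, and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and set-up

Fix a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, a target policy, and a data distribution $\mu$ over state-action pairs $x$. Let $x^+$ be the next pair under the target policy, and let $r(x)\in[-1,1]$ be the mean reward. We write
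$$(Pf)(x)=\mathbb E[f(x^+)\mid x],\qquad \mathcal Tf=r+\gamma Pf,\qquad A=I-\gamma P .$$
The value function $f^\star$ is the bounded fixed point of $\mathcal T$. Unless stated otherwise, norms, distances and projections are those of $L^2(\mu)$.

A *linear class* is a finite-dimensional space of bounded measurable functions. It is *realizable* if it contains $f^\star$.

### 2.2 The incompleteness factor as an angle

Following Zanette (2023), and with the convention $0/0=0$, the incompleteness factor of a class $G$ is
$$\beta(G)=\sup_{f\in G}\frac{\operatorname{dist}(\mathcal Tf,G)}{\|f-\mathcal Tf\|}.$$
We have $f-\mathcal Tf=A(f-f^\star)$. Hence a realizable linear class, with orthogonal projection $\Pi$, satisfies
$$\beta(G)=\max_{y\in AG}\frac{\operatorname{dist}(y,G)}{\|y\|},\qquad\text{and}\qquad \|\Pi y\|^2\ge(1-\beta(G)^2)\|y\|^2\quad\text{for all }y\in AG. \tag{1}$$
The quantities $1/(1-\beta)$ and $1/(1-\beta^2)$ agree up to a factor of two.

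## 3 Enlargements of a Function Class

We start from a realizable linear class $F$ spanned by features $\phi(x)\in\mathbb R^d$ with non-singular covariance $\Sigma=\mathbb E_\mu[\phi\phi^\top]$. An *enlargement* is any linear class $G\supseteq F$.

**Definition 1 (Feature Coverage).** The coverage $\kappa(F)\ge1$ is the smallest constant such that
$$\|P^kf\|^2\le\kappa(F)\,\|f\|^2\qquad\text{for all }f\in F\text{ and }k\ge0 .$$

Each of the two usual coverage conditions bounds this quantity. By the Cauchy–Schwarz and Jensen inequalities respectively,
$$\kappa(F)\le\frac{\sup_x\|\phi(x)\|_2^2}{\lambda_{\min}(\Sigma)},\qquad \kappa(F)\le C_\infty:=\sup_{k\ge0}\Big\|\frac{d(\mu P^k)}{d\mu}\Big\|_\infty .$$
In particular, $\kappa(F)=1$ when $\mu$ is stationary.

**Definition 2 (Attainable Incompleteness).** For $D\ge d$ and $\kappa\ge1$, let
$$\beta^\star(d,D,\kappa,\gamma)=\sup\ \inf_{G\supseteq F,\ \dim G\le D}\beta(G).$$
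The supremum is over all MDPs with discount $\gamma$, target policies, distributions $\mu$, and realizable classes $F$ with $\dim F=d$ and $\kappa(F)\le\kappa$.

The enlargement may depend on the MDP. A lower bound on $\beta^\star$ therefore applies to every method of designing or learning additional features.

Such a bound also has a statistical consequence. On a linear class, the minimax estimator that Zanette studies is least-squares TD (LSTD). The instrumental-variable view of LSTD (Bradtke and Barto, 1996) gives the following fact.

**Proposition 1 (Statistical Cost of Incompleteness).** Suppose that $x^+$ is a function of $x$, and that rewards are observed with independent zero-mean noise of variance $\sigma^2>0$. Let $G$ be a realizable linear class with $\beta(G)<1$ on which $f\mapsto\|Af\|$ is a norm. Consider the ratio of the asymptotic variance of LSTD to that of Bellman residual minimization. Its maximum over linear functionals of the value function is $1/(1-\beta(G)^2)$.

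All our examples have deterministic dynamics, so they limit the estimator itself as well as its analysis. The next fact carries them over to non-linear models.

**Proposition 2 (Smooth Models).** Suppose that $P$ is bounded on $L^2(\mu)$. Let $\mathcal M$ be a class that, near $f^\star$, is a finite-dimensional embedded $C^1$ submanifold of $L^2(\mu)$, with tangent space $G$ at $f^\star$. Then
$$\beta(\mathcal M)\ge\max_{y\in AG}\frac{\operatorname{dist}(y,G)}{\|y\|}.$$

If $\mathcal M$ contains a neighborhood of $f^\star$ in $F$, then $G\supseteq F$. Parts (a) and (b) of the theorem below thus hold for all such models of dimension at most $D$.

## 4 Limits of Enlarging the Class

**Theorem 1 (Threshold and Floor).** Let $D\ge d$ and $\kappa\ge1$, and set $\tau=2(D-d+1)\ln(1/\gamma)/d$.

- **(a)** If $D\le D_{\rm crit}$, then $\beta^\star=1$.
- **(b)** For every $D$, we have $\beta^\star\ge\gamma$.
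- **(c)** If $\tau>1$, then $\beta^\star\le\gamma^{\,1-\ln(e\kappa\tau)/\tau}$.

When $d=1$ we also have $\beta^\star\le\gamma\kappa^{1/(2D)}$, so that $\beta^\star<1$ if and only if $D>D_{\rm crit}$.

The table in the introduction follows from the inequality $1-\gamma^\alpha\ge\alpha(1-\gamma)$ for $\alpha\in[0,1]$.

For its second row, $\tau\ge(1+\epsilon)\ln\kappa$. Since $\ln(e\kappa\tau)/\tau$ decreases in $\tau>1$, it is at most $1/(1+\epsilon)+o(1)$, uniformly in $d$ and $\gamma$. The leading constant of $D_{\rm crit}$ is therefore exact.

For its third row, $\tau\ge4\ln(4\kappa)$, which gives $\ln(e\kappa\tau)\le\ln(4\kappa)+\tau/4\le\tau/2$.

The next three results establish the three parts of Theorem 1.

### 4.1 Below the threshold

**Theorem 2 (Only the Tabular Class Helps).** Let $d,L\ge1$ be integers and let $\lambda\ge16$. There is a deterministic single-action MDP with $d(L+1)$ states, a distribution $\mu$ of full support, and a realizable class $F$ of dimension $d$ with
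$$\kappa(F)\le\gamma^{-2L},\qquad C_\infty=\gamma^{-2L}\lambda^{L^2},$$
such that every enlargement $G$ with $\dim G<d(L+1)$ satisfies
$$1-\beta(G)^2\le 20/\lambda .$$

Part (a) follows by taking $L=\lfloor D_{\rm crit}/d\rfloor$ and letting $\lambda\to\infty$. When $d=1$ the class $F$ is spanned by $f^\star$, so the conclusion covers every realizable linear class other than the tabular one.

The difficulty is that the added features are arbitrary and need not resemble Bellman backups. We choose $\mu$ so that $A$ stretches functions at $L+1$ widely separated scales. We then show that a well-aligned class must spend $d$ dimensions on each scale.

### 4.2 The floor

**Theorem 3 (Incompleteness That No Features Remove).** Suppose that $x^+$ is a function of $x$, that $\mu$ is stationary, and that
$$\|r\|>0,\qquad \mathbb E_\mu[r(x)\mid x^+]=0 .$$
Then every realizable linear class has $\beta(G)=\gamma$. More generally, every linear class with $\operatorname{dist}(f^\star,G)=\epsilon\|f^\star\|$ has $\beta(G)\ge\gamma\sqrt{1-\epsilon^2}$.

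For an example, let $\mu$ be uniform on $[0,1)$ and let $x^+=2x \bmod 1$. Give reward $1-\gamma$ on $[0,\frac12)$ and $-(1-\gamma)$ on $[\frac12,1)$. The two predecessors of each state have opposite rewards, so the hypotheses hold. Every class has coverage one, and part (b) follows.

The second statement shows that exact realizability is not the cause. Along any sequence of linear classes whose approximation error vanishes, such as Fourier bases or finer and finer grids, $\liminf\beta\ge\gamma$. The sign of the reward is not the cause either. If a constant is added to the reward, then (1) gives $\beta=\gamma$ for every realizable class with an intercept.

The infinite state space is essential, since a finite MDP has a complete tabular class.

### 4.3 Above the threshold

Set $F_0=F$. Given $F_t$, choose $f_t\in F_t$ attaining $\beta(F_t)$ and add its Bellman error:
$$F_{t+1}=F_t+\operatorname{span}\{f_t-\mathcal Tf_t\}. \tag{2}$$
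The procedure stops if it reaches a class with $\beta=0$.

**Theorem 4 (Greedy Enlargement).** Let $F$ be realizable, with dimension $d$ and $\kappa(F)\le\kappa$. If the procedure runs for $n$ steps, then for every $s\in(0,1)$,
$$\prod_{t=0}^{n-1}\beta(F_t)^2\le(\kappa/s)^d\,\gamma^{2n(1-s)} .$$
When $d=1$, the product is also at most $\kappa\gamma^{2n}$.

A single step may increase $\beta$, but the geometric mean along the sequence is controlled. To obtain part (c), take $n=D-d+1$ and $s=1/\tau$, and select the best of $F_0,\dots,F_{n-1}$. The statement for $d=1$ follows in the same way.

The procedure uses the true Bellman operator. It shows that good features exist, and makes no claim that they can be learned from the dataset.

### 4.4 Bounded density ratios and policy optimization

In part (a), the density ratio grows while the feature coverage stays fixed. The obstruction persists when the density ratio is bounded as well.

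**Proposition 3 (Bounded Density Ratios).** Let $D\ge d$ and $C\ge1$. Each of the following holds in some finite deterministic MDP with $C_\infty\le C$, for some realizable $F$ of dimension $d$.

- **(i)** Every enlargement of dimension at most $D$ has $(1-\beta^2)^{-1}\ge\gamma^2C^{(d/D)^2}/20$.
- **(ii)** Every class of dimension at most $D$ built by steps of the form (2), with arbitrary choices of $f_t\in F_t$, has $(1-\beta^2)^{-1}\ge1+C\gamma^{2D/d}$.

Take $\kappa=C$. The bound in (ii) exceeds $C^\epsilon$ whenever $D\le(1-\epsilon)D_{\rm crit}$, so Bellman-error features face the same threshold as before. For arbitrary features and fixed $\gamma$, a bounded factor needs dimension of order at least $d\sqrt{\ln C}$ by (i), and order $d\ln C$ suffices. We do not close this gap.

Zanette's analysis also applies to the Bellman optimality operator. Theorem 1(c) has no counterpart there.

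**Proposition 4 (No Threshold for Policy Optimization).** For every $m\ge3$ there is a finite deterministic MDP with at most two actions per state, a distribution $\mu$, and three features realizing the optimal action value function, with $\|\phi\|_2\le\sqrt2$ and $\Sigma\succeq\gamma^2I/9$. With $\beta$ defined through the optimality operator, every enlargement of dimension $D$ has $1-\beta^2\le4D/m$.

### 4.5 Comparison with existing guarantees

The bounds of Zanette (2023) hold for a given class. The same is true of the sharper linear analyses of Perdomo et al. (2022) and Amortila et al. (2026). Theorem 1 optimizes the incompleteness factor over the class. It shows that a slowdown independent of the horizon, as in Zanette's illustration with $\beta\approx0.7$, may be unavailable for every choice of features.

The lower bounds of Wang et al. (2020), Amortila et al. (2020), Foster et al. (2022) and Jia et al. (2024) hold against every estimator, for a class chosen by the adversary. Ours are complementary. They concern $\beta$ and the TD solution, and are not information-theoretic, but they hold against every enlargement chosen by someone who knows the MDP. The case $d=L=1$ of Theorem 2 is a variant of the two-state example of Amortila et al. (2020).

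### 4.6 Further comparison with existing literature

The closest work in reinforcement learning is that of Ghosh and Bellemare (2020). They show that TD is stable on nearly invariant subspaces, and on Krylov subspaces when the reward is easy to predict. They do not give a general bound on the dimension required. Chang et al. (2022) learn a nearly complete representation under the assumption that a complete one exists.

Krylov and Bellman-error features are due to Petrik (2007) and Parr et al. (2007), and were developed further by Xia and Wainwright (2023). Those works add features to reduce the approximation error, which is already zero here. The on-policy inequality $\beta\le\gamma$ is essentially the angle bound of Parr et al. (2007). Scherrer (2010) compares TD and residual minimization through oblique projections.

**Additional literature.** Our proofs adapt two ideas from other fields. The dimension count in Theorem 3 is modeled on the argument of Halmos (1968) that the unilateral shift is not quasitriangular. For a single starting vector, Krylov residuals are known to be products of sines (Eiermann and Ernst, 2001). Lemma 3 is a determinant version of this fact, and the recursion in Lemma 1 is that of a Blaschke–Potapov product.

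Angles between a subspace and its image are also used to assess and prune Koopman models (Conradie et al., 2026; Shah and Cortés, 2026).

## 5 Conclusion

In the worst case, added features can lower the cost of Bellman incompleteness to the order of the horizon and no further. Reaching that level takes about $\frac12dH\ln\kappa$ features when $\gamma$ is close to one, and fewer features guarantee nothing. Two questions remain open: the optimal number of arbitrary features under a bounded density ratio, and the exact value of $\beta^\star$ just above the threshold.

## References

Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. A unifying view of coverage in linear off-policy evaluation. *ICLR*, 2026.

Amortila, P., Jiang, N., and Xie, T. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

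Bradtke, S. J. and Barto, A. G. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

Chang, J., Wang, K., Kallus, N., and Sun, W. Learning Bellman complete representations for offline policy evaluation. *ICML*, 2022.

Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

Conradie, G., Boullé, N., Loiseau, J.-C., Brunton, S. L., and Colbrook, M. J. Trustworthy Koopman operator learning: Invariance diagnostics and error bounds. arXiv:2603.15091, 2026.

Eiermann, M. and Ernst, O. G. Geometric aspects of the theory of Krylov subspace methods. *Acta Numerica*, 10, 2001.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Ghosh, D. and Bellemare, M. G. Representations for stable off-policy reinforcement learning. *ICML*, 2020.

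Halmos, P. R. Quasitriangular operators. *Acta Sci. Math. (Szeged)*, 29, 1968.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *JMLR*, 9, 2008.

Parr, R., Painter-Wakefield, C., Li, L., and Littman, M. Analyzing feature generation for value-function approximation. *ICML*, 2007.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

Petrik, M. An analysis of Laplacian methods for value function approximation in MDPs. *IJCAI*, 2007.

Scherrer, B. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010.

Shah, D. and Cortés, J. Subspace pruning via principal vectors for accurate Koopman-based approximations. arXiv:2605.13135, 2026.

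Wang, R., Foster, D. P., and Kakade, S. M. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.

Xia, E. and Wainwright, M. J. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. *AISTATS*, 2023.

Zanette, A. When is realizability sufficient for off-policy reinforcement learning? *ICML*, 2023. arXiv:2211.05311.

# Appendix

- Appendix A proves the lower bounds, Theorems 2 and 3.
- Appendix B proves the upper bound, Theorem 4.
- Appendix C proves Propositions 1–4.

## A Main Analysis

### A.1 Proof of Theorem 2

**Construction.** The states are the pairs $(i,k)$ with $1\le i\le d$ and $0\le k\le L$. We call $k$ the *level*. The states form $d$ cycles:
$$(i,k)\to(i,k-1)\quad\text{for }k\ge1,\qquad (i,0)\to(i,L).$$
The reward is $1-\gamma^{L+1}$ on level $0$ and zero elsewhere, so that $f^\star(i,k)=\gamma^k$. Let $F$ consist of the functions $f(i,k)=c_i\gamma^k$ with $c\in\mathbb R^d$. Set $\mu(i,k)=\mu_k/d$, where the $\mu_k$ sum to one and
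$$\mu_{k+1}/\mu_k=\gamma^{-2}\lambda^{2(L-k)-1},\qquad 0\le k<L .$$
Then $C_\infty=\mu_L/\mu_0=\gamma^{-2L}\lambda^{L^2}$. For $f\in F$ and $j\ge 0$, we have $|P^jf|\le|c_i|\le\gamma^{-L}|f|$ on cycle $i$. Hence $\kappa(F)\le\gamma^{-2L}$.

For a set of levels $S$, write $h_S$ for the function equal to $h$ on these levels and zero elsewhere. We use two properties of the construction.

First, $Af=(1-\gamma^{L+1})f_{\{0\}}$ for $f\in F$. Thus $AF$ is the $d$-dimensional space of functions supported on level $0$, and $\|Af\|<\|f\|$ for non-zero $f\in F$.

Second, $\gamma P$ moves a function supported on level $k$ to level $k+1$, modulo $L+1$. In doing so it multiplies the norm by
$$a_k=\lambda^{L-k-1/2}\quad(k<L),\qquad a_L=\gamma\sqrt{\mu_0/\mu_L}<1 .$$
The sequence $a_k$ is decreasing, and $a_k\ge\sqrt\lambda$ for $k<L$.

**Finding a scale with too few dimensions.** Let $G\supseteq F$ have dimension less than $d(L+1)$. Consider the singular values of the restriction $A:G\to L^2(\mu)$. By the first property and the min-max principle, at least $d$ of them are smaller than one. The $L$ intervals
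$$\big[a_k/\sqrt\lambda,\ a_k\sqrt\lambda\big),\qquad 0\le k<L,$$
are disjoint subsets of $[1,\infty)$. One of them therefore contains fewer than $d$ singular values. Fix its index $k$.

Let $G_{\rm lo}$ and $G_{\rm hi}$ be spanned by the right singular vectors whose singular values lie below and above this interval, respectively. Then
$$d+\dim G_{\rm hi}>\dim G-\dim G_{\rm lo}. \tag{3}$$
Put $\eta=2/\sqrt\lambda\le1/2$.

**The space $G_{\rm lo}$ is concentrated above level $k$.** For $h\in G_{\rm lo}$,
$$a_k\|h_{\le k}\|\le\|\gamma Ph\|\le\|h\|+\|Ah\|\le\big(1+a_k/\sqrt\lambda\big)\|h\|\le\eta a_k\|h\| .$$
Hence
$$\|h_{\le k}\|\le\eta\|h\| . \tag{4}$$

**The space $AF+AG_{\rm hi}$ is concentrated on levels up to $k$.** Let $h\in G_{\rm hi}$ and $w=Ah$, and let $S=\{0\}\cup\{k+1,\dots,L\}$. We have $w_S=h_S-\gamma P(h_{\ge k})$, and so
$$\|w_S\|\le(1+a_k)\|h\|\le\frac{2a_k}{a_k\sqrt\lambda}\|w\|=\eta\|w\| .$$
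Now let $y=u+w$ with $u\in AF$. The functions $y$ and $w$ agree outside level $0$, so
$$\|y\|\ge\|w_{\{1,\dots,k\}}\|\ge\sqrt{1-\eta^2}\,\|w\|\ge\tfrac{\sqrt3}{2}\|w\| .$$
It follows that the sum $AF+AG_{\rm hi}$ is direct, and that
$$\|y_{>k}\|=\|w_{>k}\|\le\tfrac{2}{\sqrt3}\,\eta\|y\| . \tag{5}$$

**Combining the estimates.** Since $A$ is injective, $AF\oplus AG_{\rm hi}$ is a subspace of $AG$ of dimension $d+\dim G_{\rm hi}$. By (3), it contains a non-zero $y$ that is orthogonal to $G\ominus G_{\rm lo}$. The projection $h=\Pi y$ then lies in $G_{\rm lo}$. By (4) and (5),
$$\|h\|^2=\langle h,y\rangle\le\|h_{\le k}\|\,\|y\|+\|h\|\,\|y_{>k}\|\le\Big(1+\tfrac2{\sqrt3}\Big)\eta\,\|h\|\,\|y\| .$$
Using (1), we conclude that
$$1-\beta(G)^2\le\frac{4(1+2/\sqrt3)^2}{\lambda}\le\frac{20}{\lambda}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3

We work in $L^2(\mu)$. The dynamics are deterministic and preserve $\mu$, so $P$ is an isometry. The condition on the reward says that $r$ is orthogonal to the range of $P$. Since $f^\star=r+\gamma Pf^\star$, we have $f^\star\ne0$ and $\langle f^\star,P\Delta\rangle=\gamma\langle f^\star,\Delta\rangle$ for every $\Delta$. Therefore
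$$\langle f^\star,(P-\gamma I)\Delta\rangle=0,\qquad \|(P-\gamma I)\Delta\|=\|A\Delta\|\ge(1-\gamma)\|\Delta\| . \tag{6}$$
The two norms agree because both squares equal $(1+\gamma^2)\|\Delta\|^2-2\gamma\langle\Delta,P\Delta\rangle$.

**Lower bound.** We may assume that $\epsilon<1$. Put $Q=I-\Pi$ and $h=\Pi f^\star$, so that $\|h\|=\sqrt{1-\epsilon^2}\,\|f^\star\|>0$.

Requiring $(P-\gamma I)\Delta$ to be orthogonal to $G\ominus\operatorname{span}\{h\}$ places $\dim G-1$ linear conditions on $\Delta\in G$. Choose a non-zero solution and set $w=(P-\gamma I)\Delta$.

The vector $\Pi w$ is a multiple of $h$, and $w\perp f^\star$ by (6). Hence
$$\|\Pi w\|\,\|h\|=|\langle\Pi w,\Pi f^\star\rangle|=|\langle Qw,Qf^\star\rangle|\le\epsilon\|f^\star\|\,\|Qw\| .$$
This gives $(1-\epsilon^2)\|\Pi w\|^2\le\epsilon^2\|Qw\|^2$, or equivalently $\|Qw\|^2\ge(1-\epsilon^2)\|w\|^2$.

Because $Q\Delta=0$, we have $QA\Delta=-\gamma Qw$. Taking $f=t\Delta$ in the definition of $\beta$ and letting $t\to\infty$,
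$$\beta(G)\ge\lim_{t\to\infty}\frac{\|Q(tA\Delta-r)\|}{\|tA\Delta-r\|}=\frac{\gamma\|Qw\|}{\|w\|}\ge\gamma\sqrt{1-\epsilon^2}.$$

**Upper bound.** For every $\Delta\in G$, (6) gives
$$\operatorname{dist}(A\Delta,G)\le\|A\Delta-(1-\gamma^2)\Delta\|=\gamma\|(P-\gamma I)\Delta\|=\gamma\|A\Delta\| .$$
If $G$ is realizable, then (1) gives $\beta(G)\le\gamma$. $\blacksquare$

## B Proof of Theorem 4

We track the volume of $F$ that remains after projecting out the added Bellman errors. Lemma 2 shows that this volume decays geometrically, whichever errors are added. Lemma 3 shows that a greedy step retains at least a fraction $\beta(F_t)$ of it.

### B.1 Notation

Consider formal polynomials $p=\sum_kz^kv_k$ with coefficients $v_k\in F$, and identify $F$ with the constant polynomials. Define
$$p(1)=\sum_kv_k,\qquad [p]=\sum_k(\gamma P)^kv_k .$$
Then $[(1-z)p]=A[p]$.

A *backup sequence* is defined by
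$$W_0=\{0\},\qquad K_t=F\oplus zW_t,\qquad W_{t+1}=W_t\oplus\operatorname{span}\{p_t\}\quad\text{for some }p_t\in K_t\setminus W_t .$$
By induction, $W_t\subseteq K_t$, the dimensions of these spaces are $t$ and $d+t$, and the members of $K_t$ have degree at most $t$.

The sum $F+(1-z)W_t$ is contained in $K_t$, and evaluation at $z=1$ shows that it is direct. By counting dimensions, it equals $K_t$. Setting $Y_t=A[W_t]$, we obtain
$$[K_t]=F+Y_t,\qquad [p]-p(1)\in Y_t\quad\text{for all }p\in K_t. \tag{7}$$

Any sequence of strictly increasing classes of the form (2), greedy or not, can be written as $F_t=[K_t]$. Indeed, suppose that $F_t=[K_t]$ and write $f_t-f^\star=[p_t]$ with $p_t\in K_t$. The added Bellman error is $A[p_t]$. It lies outside $F_t$, so $p_t\notin W_t$, and (7) gives $F_{t+1}=[K_{t+1}]$.

Let $R_t$ be the self-adjoint operator on $F$ defined by
$$\langle v,R_tv\rangle=\operatorname{dist}(v,Y_t)^2 .$$
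Thus $R_0=I$ and $0\preceq R_t\preceq I$.

For $g\in(0,1)$, equip the polynomials with the Hilbert norm $|p|_g^2=\sum_kg^{2k}\|v_k\|^2$. In this norm, multiplication by $z/g$ is an isometry whose range is orthogonal to $F$. Let $\Theta_t$ be the orthogonal complement of $W_t$ in $K_t$. It has dimension $d$.

### B.2 Three lemmas

**Lemma 1 (Evaluation Determinant).** The space $z\Theta_t$ is orthogonal to $K_t$. In orthonormal bases, the map $\theta\mapsto\theta(1)$ from $\Theta_t$ to $F$ has determinant $\pm g^{-t}$.

*Proof.* The space $z\Theta_t$ is orthogonal both to $F$ and to $zW_t$, which proves the first claim.

The second claim holds at $t=0$ because $\Theta_0=F$. For the inductive step, choose an orthonormal basis $\theta_1,\dots,\theta_d$ of $\Theta_t$ such that $W_{t+1}=W_t\oplus\operatorname{span}\{\theta_1\}$. Then $K_{t+1}=K_t\oplus\operatorname{span}\{z\theta_1\}$, and this sum is orthogonal by the first claim. Hence $z\theta_1/g,\theta_2,\dots,\theta_d$ is an orthonormal basis of $\Theta_{t+1}$. One column of the evaluation matrix is divided by $g$ and the others are unchanged. $\blacksquare$

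**Lemma 2 (Decay of the Residual Volume).** For every backup sequence and every $s\in(0,1)$,
$$\det R_t\le(\kappa/s)^d\gamma^{2t(1-s)} .$$

*Proof.* Take $g=\gamma^{1-s}$. For a space $U$ of polynomials with orthonormal basis $(q_j)$, define the operator $\Gamma(U)=\sum_jq_j(1)\otimes q_j(1)$ on $F$. It does not depend on the basis.

Write $\Gamma=\Gamma(K_t)$. The orthogonal decompositions $K_t=F\oplus zW_t=\Theta_t\oplus W_t$ give
$$\Gamma=I+g^{-2}\Gamma(W_t)=\Gamma(\Theta_t)+\Gamma(W_t).$$
Eliminating $\Gamma(W_t)$ and applying Lemma 1,
$$\det\big((1-g^2)\Gamma+g^2I\big)=\det\Gamma(\Theta_t)=g^{-2t}. \tag{8}$$

Next we compare $R_t$ with $\Gamma^{-1}$. By Definition 1 and the Cauchy–Schwarz inequality, every polynomial satisfies
$$\|[p]\|^2\le\kappa\Big(\sum_k\gamma^k\|v_k\|\Big)^2\le b\,|p|_g^2,\qquad b=\frac{\kappa}{1-\gamma^{2s}} .$$
Given $v\in F$ and an orthonormal basis $(q_j)$ of $K_t$, let $p=\sum_j\langle q_j(1),\Gamma^{-1}v\rangle q_j$. Then $p(1)=v$ and $|p|_g^2=\langle v,\Gamma^{-1}v\rangle$. By (7), $\operatorname{dist}(v,Y_t)\le\|[p]\|$. Therefore $R_t\preceq b\,\Gamma^{-1}$.

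Work in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\ell_1,\dots,\ell_d$. The $i$-th diagonal entry of $R_t$ is at most
$$\min\Big\{1,\frac b{\ell_i}\Big\}\le\frac{(1-g^2)b+g^2}{(1-g^2)\ell_i+g^2}.$$
Hadamard's inequality and (8) now give $\det R_t\le\big((1-g^2)b+g^2\big)^dg^{2t}$. Finally, since $\kappa\ge1$ and $g^2\gamma^{2s}=\gamma^2$,
$$(1-g^2)b+g^2\le\kappa\,\frac{1-\gamma^2}{1-\gamma^{2s}}\le\frac\kappa s .$$
The last step uses the concavity of $s\mapsto1-\gamma^{2s}$. $\blacksquare$

**Lemma 3 (Effect of a Greedy Step).** Along the greedy sequence, $\det R_{t+1}\ge\beta(F_t)^2\det R_t$.

*Proof.* Let $y$ be the added Bellman error, scaled so that $\|y\|=1$. Then $\operatorname{dist}(y,F_t)=\beta(F_t)$ and $Y_{t+1}=Y_t+\operatorname{span}\{y\}$.

Let $v_1,\dots,v_d$ be an orthonormal basis of $F$. Project $v_1,\dots,v_d,y$ onto $Y_t^\perp$ and compute their Gram determinant in two ways, orthogonalizing $y$ last and then first. This gives
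$$\det R_t\cdot\operatorname{dist}(y,F+Y_t)^2=\operatorname{dist}(y,Y_t)^2\cdot\det R_{t+1}.$$
The claim follows because $F+Y_t=F_t$ and $\operatorname{dist}(y,Y_t)\le1$. $\blacksquare$

### B.3 Completing the proof

Lemma 3 gives $\prod_{t<n}\beta(F_t)^2\le\det R_n$, and Lemma 2 bounds the right-hand side.

When $d=1$, let $v$ be a unit vector of $F$. By counting dimensions, $K_n$ contains every polynomial of degree at most $n$, and in particular $z^nv$. Then (7) gives
$$\det R_n\le\|(\gamma P)^nv\|^2\le\kappa\gamma^{2n}.\qquad\blacksquare$$

## C Technical Results

### C.1 Proof of Proposition 1

Choose a basis $\psi$ of $G$ such that $A\psi$ is orthonormal, and write $f^\star=\psi^\top\theta^\star$. Since the dynamics are deterministic, the vector $A\psi(x)=\psi(x)-\gamma\psi(x^+)$ is observed. The observed reward is $A\psi(x)^\top\theta^\star$ plus noise.

Residual minimization is ordinary least squares in this model, so its asymptotic covariance is $\sigma^2I$. LSTD is the instrumental-variable estimator with instrument $\psi$.

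Put $\Sigma_\psi=\mathbb E[\psi\psi^\top]$ and $J=\mathbb E[\psi(A\psi)^\top]$. Because $\beta(G)<1$, the projection $\Pi$ is injective on $AG$, and so both matrices are invertible. By the central limit theorem, LSTD has asymptotic covariance $\sigma^2(J^\top\Sigma_\psi^{-1}J)^{-1}$. The matrix $J^\top\Sigma_\psi^{-1}J$ is the Gram matrix of $\Pi A\psi$. By (1), its smallest eigenvalue is $1-\beta(G)^2$. $\blacksquare$

### C.2 Proof of Proposition 2

Fix $\Delta\in G$ with $A\Delta\ne0$, and take a curve $f_t=f^\star+t\Delta+o(t)$ in $\mathcal M$. As $t\downarrow0$,
$$\mathcal Tf_t=f^\star+t\gamma P\Delta+o(t),\qquad\|f_t-\mathcal Tf_t\|=t\|A\Delta\|+o(t).$$
Any point of $\mathcal M$ at least as close to $\mathcal Tf_t$ as $f^\star$ lies within $O(t)$ of $f^\star$. It therefore lies within $o(t)$ of $f^\star+G$, uniformly over such points. Consequently,
$$\operatorname{dist}(\mathcal Tf_t,\mathcal M)\ge t\operatorname{dist}(\gamma P\Delta,G)-o(t)=t\operatorname{dist}(A\Delta,G)-o(t).$$
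Divide by $\|f_t-\mathcal Tf_t\|$ and let $t\downarrow0$. $\blacksquare$

The proofs in Appendix A apply to every finite-dimensional subspace of $L^2(\mu)$, so they apply to the tangent space even if it contains unbounded functions.

### C.3 Proof of Proposition 3

**Part (i).** Take $L=\lfloor D/d\rfloor$ and
$$\lambda=(C\gamma^{2L})^{1/L^2}\ge\gamma^2C^{(d/D)^2}.$$
If $\lambda\ge16$, apply Theorem 2, whose instance has $C_\infty=C$. Otherwise the claimed bound is smaller than one, and the same cycles with uniform $\mu$ serve as an example.

**Part (ii).** Use the $d$ cycles of Appendix A.1 with $L=D$ and zero rewards. Let $\mu$ be proportional to $1$ on level $0$ and to $C$ elsewhere, so that $C_\infty=C$. Let $F$ be the space of functions supported on level $0$.

Steps that do not enlarge the class can be discarded. We may thus write the class as $F_t=[K_t]$, with $t\le D-d$.

Take $g=\gamma$ in Appendix B.1. For a polynomial of degree at most $L$, the term $(\gamma P)^kv_k$ is supported on level $k$. Hence, if $p$ and $q$ have degree at most $L$ and $p$ has no constant term,
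$$\langle[p],[q]\rangle=C\langle p,q\rangle_g. \tag{9}$$
By Lemma 1, some unit vector $\theta\in\Theta_t$ has $0<\|\theta(1)\|\le\gamma^{-t/d}$. By (7),
$$y:=\theta(1)-[z\theta]=A[\theta]-\big([\theta]-\theta(1)\big)\in AF_t .$$
The polynomial $z\theta$ has degree at most $t+1\le L$. By Lemma 1 and (9), $[z\theta]$ is orthogonal to $F_t$ and has squared norm $C\gamma^2$. Therefore $\Pi y=\theta(1)$, and (1) gives
$$\frac1{1-\beta(F_t)^2}\ge1+\frac{C\gamma^2}{\|\theta(1)\|^2}\ge1+C\gamma^{2(d+t)/d}\ge1+C\gamma^{2D/d}.\qquad\blacksquare$$

### C.4 Proof of Proposition 4

**Construction.** The states are $u_l,u_l'$ for $1\le l\le3$, then $x_j,x_j'$ for $1\le j\le m$, and an absorbing state $\dagger$. All rewards are zero, and the transitions are
$$u_l\to u_l'\to\dagger,\qquad x_j\to x_j'\to\dagger .$$
Each $x_j'$ has two actions, and every other state has one.

Let $v_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$ and $c=\cos\frac{2\pi}m$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, set
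$$\phi(u_l)=\gamma e_l,\qquad\phi(u_l')=e_l,\qquad\phi(x_j',1)=(v_j,-c).$$
All other feature vectors are zero, including that of the second action at $x_j'$.

The distribution $\mu$ gives mass $1/9$ to each $u_l$ and mass $1/(3m)$ to each $x_j$. It spreads a total mass $\delta\in(0,1/3)$ over the pairs at primed states, and puts the rest on $\dagger$. Then $\Sigma\succeq\gamma^2I/9$. The optimal action value function is zero, so it is realizable.

**Many nearly orthogonal Bellman errors.** Let $f_i=\phi^\top(v_i,1)$, and let $y_i$ be its Bellman error under the optimality operator. It vanishes at $\dagger$ and at each $u_l$, and it is at most $2$ in absolute value at the primed states. Moreover,
$$y_i(x_j)=-\gamma\max\{0,\ v_i^\top v_j-c\}=-\gamma(1-c)\mathbf 1\{i=j\}.$$
Let $\chi_i$ be the indicator of $x_i$, scaled to have unit norm, and let $\rho=\gamma(1-c)/\sqrt{3m}$. Then $y_i=-\rho\chi_i+\xi_i$, where $\xi_i\perp\chi_i$ and $\|\xi_i\|\le2\sqrt\delta$. Choose $\delta$ so that $2\sqrt\delta\le\rho/\sqrt m$.

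Let $G$ be an enlargement of dimension $D$. The $\chi_i$ are orthonormal, so $\sum_i\|\Pi\chi_i\|^2\le D$, and some $i$ has $\|\Pi\chi_i\|^2\le D/m$. For this $i$,
$$\|\Pi y_i\|\le\rho\sqrt{D/m}+\rho/\sqrt m\le2\sqrt{D/m}\,\|y_i\| .$$
Since $f_i\in G$, the distance from its backup to $G$ equals $\operatorname{dist}(y_i,G)$. Hence $1-\beta(G)^2\le4D/m$. $\blacksquare$
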